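\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\tcbset{colback=white,boxrule=1pt,arc=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\RL}{\mathtt{RL}}
\newcommand{\QL}{\mathtt{QL}}
\newcommand{\Reg}{\mathtt{R}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\SOA}{\mathsf{SOA}}
\newcommand{\QSOA}{\mathsf{QuadSOA}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Optimal Regret in Online Classification\\ and\\ Quadratic Littlestone Dimension}
\author{Claude}
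\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal regret with respect to $n$ experts over $T$ rounds is asymptotically $\sqrt{(T/2)\ln n}$ (Cesa-Bianchi et al.\ '97). For a general class $\cH$ of Littlestone dimension $d$, its growth was known only up to a constant factor: $\Theta(\sqrt{dT})$. We characterize the leading constant. Mark the leaves of a decision tree by arbitrary hypotheses, take a random branch, and sum the \emph{squared} advantages with which the final hypothesis predicts the turns. The \emph{quadratic Littlestone dimension} $\QL(\cH)$ is the supremum of the expected sum. We prove that the optimal regret is $(1-o(1))\sqrt{\QL(\cH)\,T}$, and that the optimal expected mistake bound when the best hypothesis errs $k$ times is $k+(1+o(1))\sqrt{2\QL(\cH)\,k}$. Both statements hold uniformly over all classes, provided that $d$ is large and that $T$, respectively $k$, is exponential in $d$. For every fixed class, $\QL(\cH)$ is exactly the constant in the limiting tradeoff between multiplicative and additive loss.

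Our main technical result is a central limit theorem for the regret. For every Littlestone class, finite or not, the optimal regret is $\gamma\sqrt T\pm O(\sqrt d\,T^{1/2-1/(30d)})$ for a constant $\gamma=\gamma(\cH)$. We also show that the convergence can take $2^{\Omega(d)}$ rounds, so no single number gives the leading constant from a subexponential horizon onwards.

As an application, we show that in online linear optimization over any norm, the textbook bound for the best strongly convex regularizer is asymptotically minimax optimal, leading constant included, whenever the range of that regularizer is large.
\end{abstract}

\section{Introduction}

Realizable online learning is understood exactly. The optimal mistake bound of a deterministic learner is the Littlestone dimension $\LD(\cH)$~\cite{Lit88}. Filmus, Hanneke, Mehalel and Moran~\cite{FHMM23} showed that the optimal mistake bound of a randomized learner is the randomized Littlestone dimension $\RL(\cH)$, which is half the largest average depth of a shattered tree.

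Less is known in the agnostic setting. For a class of Littlestone dimension $d$, the optimal regret over $T\ge d$ rounds is $\Theta(\sqrt{dT})$~\cite{BPS09,ABDMNY21}. If the best hypothesis errs at most $k$ times, the optimal mistake bound is $k+\Theta(\sqrt{kd}+d)$~\cite{FHMM23}. Filmus et al.\ also express this mistake bound exactly, as a dimension $\RL_k(\cH)$. That is a separate optimization problem for each $k$, and it leaves open what the coefficient of $\sqrt k$ is, or whether there is one.

For $n$ experts the coefficient is known: the regret is asymptotically $\sqrt{(T/2)\ln n}$, and exponential weights attain it~\cite{CFHHSW97}. For general classes, neither $\LD$ nor $\RL$ can play the role of $\frac12\ln n$. The class of $2^d$ experts and the class of all functions on $d$ points both have $\LD=d$ and $\RL=d/2$, yet their regrets are about $0.59\sqrt{dT}$ and $0.5\sqrt{dT}$. We are led to the following question.

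\begin{tcolorbox}
\begin{center}
Is there a single dimension that determines the optimal regret of every class, including its leading constant? Which learning rule attains it?
\end{center}
\end{tcolorbox}

We give such a dimension and such a rule, and we determine how many rounds it takes for the leading constant to emerge.

\paragraph{Organization.} Section~\ref{sec:results} states the results and Section~\ref{sec:overview} explains the ideas behind them. Section~\ref{sec:prelim} contains definitions, Sections~\ref{sec:upper}--\ref{sec:apps} contain the proofs, and Section~\ref{sec:open} lists open questions.

\section{Main results}\label{sec:results}

Let $\Reg_T(\cH)$ be the optimal expected regret over $T$ rounds. Let $\M^\star(\cH,k)$ be the optimal expected mistake bound on sequences on which some $h\in\cH$ errs at most $k$ times. Both are defined formally in Section~\ref{sec:prelim}. In all theorem statements, $O(\cdot)$ hides an absolute constant.

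\subsection{Optimal Regret}

A \emph{marked tree} is a finite full binary tree in which every internal node $v$ carries an instance $x_v$, and every leaf carries a hypothesis from $\cH$. The hypothesis need not be consistent with its branch. Start a uniformly random walk at a node $v$, and let $h_v\colon\cX\to[0,1]$ be the expectation of the hypothesis at which it ends. If $v$ has children $v0$ and $v1$, its \emph{advantage} is
\[
 \Delta_v=\tfrac12\,\bigl|h_{v1}(x_v)-h_{v0}(x_v)\bigr| .
\]
Up to swapping the children, the final hypothesis predicts the turn at $v$ with probability $\frac12+\Delta_v$.

\begin{tcolorbox}
\begin{definition}[Quadratic Littlestone Dimension]
For a marked tree $\cT$ let $V_\cT=\E\sum_v\Delta_v^2$, where the sum is over the internal nodes of a random branch. The \emph{quadratic Littlestone dimension} of $\cH$ is
\[
 \QL(\cH)=\sup_{\cT\text{ marked}}V_\cT .
\]
\end{definition}
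\end{tcolorbox}

A shattered tree can be marked so that all advantages equal $1/2$. Hence $\QL(\cH)\ge\RL(\cH)/2\ge\LD(\cH)/4$. Deep trees with small advantages can do strictly better.

\begin{tcolorbox}
\begin{theorem}[Main Result (i): Optimal Regret]\label{thm:regret}
Let $\LD(\cH)=d$, where $1\le d<\infty$. For every $T\ge1$,
\[
 \Bigl(1-O\Bigl(\sqrt{\tfrac{\ln(2d)}{d}}+T^{-1/(30d)}\Bigr)\Bigr)\sqrt{\QL(\cH)\,T}
 \;\le\;\Reg_T(\cH)\;\le\;\sqrt{\QL(\cH)\,T}.
\]
\end{theorem}
\end{tcolorbox}

The upper bound is attained by following the regularized leader, with a regularizer that depends only on $\cH$. In the two examples from the introduction, $\QL$ equals $(\frac{\ln2}{2}-o(1))d$ and $d/4$; see Proposition~\ref{prop:examples}.

\subsection{Optimal Mistake Bounds}

The same dimension gives the constant hidden in the bound $k+\Theta(\sqrt{kd}+d)$ of~\cite{FHMM23}.

\begin{tcolorbox}
\begin{theorem}[Main Result (ii): The $k$-Realizable Setting]\label{thm:k}
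Let $\LD(\cH)=d$, where $1\le d<\infty$, and let $Q=\QL(\cH)$. For every $k\ge1$,
\[
 \Bigl(1-O\Bigl(\sqrt{\tfrac{\ln(2d)}{d}}+k^{-1/(30d)}\Bigr)\Bigr)\sqrt{2Qk}
 \;\le\;\M^\star(\cH,k)-k\;\le\;\sqrt{2Qk}+2Q .
\]
\end{theorem}
\end{tcolorbox}

Early work~\cite{LW94,Vov98,AL99} asked instead for linear bounds that hold for all $k$ at once. Let $A_\epsilon(\cH)$ be the infimum of all $A$ such that a single learner makes at most $(1+\epsilon)k+A$ expected mistakes on every sequence, where $k$ is the loss of the best hypothesis. In this form the characterization is exact for every class, however small.

\begin{tcolorbox}
\begin{theorem}[Main Result (iii): The Exact Tradeoff]\label{thm:exact}
For every class $\cH$,
\[
 \lim_{\epsilon\to0}\;2\epsilon\,A_\epsilon(\cH)=\QL(\cH).
\]
\end{theorem}
\end{tcolorbox}

\subsection{A Central Limit Theorem for the Regret}

The term $T^{-1/(30d)}$ in Theorem~\ref{thm:regret} is small only when $T$ is exponential in $d$. The next theorem is the source of this term, and it shows that the exponential is unavoidable.

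\begin{tcolorbox}
\begin{theorem}[Main Result (iv): Convergence]\label{thm:clt}
\leavevmode
\begin{enumerate}
\item Let $\LD(\cH)=d$, where $1\le d<\infty$. There is a number $\gamma(\cH)$ such that for every $T\ge 1$,
\[
 \bigl|\Reg_T(\cH)-\gamma(\cH)\sqrt T\bigr|=O\bigl(\sqrt d\;T^{1/2-1/(30d)}\bigr).
\]
\item There are a constant $c>0$ and classes of arbitrarily large Littlestone dimension $d$ such that $\Reg_T(\cH)\le(1-c)\,\gamma(\cH)\sqrt T$ for all $T\le2^{cd}$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The other error term in Theorem~\ref{thm:regret} accounts for the difference between $\gamma$ and $\sqrt{\QL}$. They need not be equal: for the two constant functions, $\gamma=1/\sqrt{2\pi}$~\cite{Cov65} and $\sqrt{\QL}=1/2$.

\subsection{Variations}

\paragraph{Online linear optimization.}
Let $K$ be a convex set, and let $Z=-Z$ be a set of linear functionals with $|z(w)|\le1$ on $K$. In each round the learner picks $w_t\in K$, the adversary picks $z_t\in Z$, and the learner loses $z_t(w_t)$. Let $\Reg_T(K,Z)$ be the minimax regret. Put $\|w\|=\sup_{z\in Z}|z(w)|$, and assume that $K$ is complete in this seminorm. Let $\rho$ be the infimum of $\sup\psi-\inf\psi$ over functions $\psi$ on $K$ that are $1$-strongly convex with respect to $\|\cdot\|$. The standard analysis of lazy mirror descent gives $\Reg_T(K,Z)\le\sqrt{2\rho T}$.

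\begin{tcolorbox}
\begin{theorem}[Main Result (v): Sharp Universality of Mirror Descent]\label{thm:olo}
If $\rho<\infty$ then
\[
 \liminf_{T\to\infty}\frac{\Reg_T(K,Z)}{\sqrt T}\ge\sqrt{2\rho}-O\bigl(\sqrt{\ln(2+\rho)}\bigr).
\]
\end{theorem}
\end{tcolorbox}

The best regularizer was known to be optimal up to a logarithmic factor~\cite{SST11}, and later up to a constant factor~\cite{GSJ25}.

\paragraph{The hardest classes.}
The bound $\Theta(\sqrt{dT})$ has a sharp worst-case constant, and here no exponential horizon is needed.

\begin{theorem}\label{thm:worst}
Let $\beta=\sup\QL(\cH)/\LD(\cH)$, over classes with $1\le\LD(\cH)<\infty$. Then $1<\beta<\infty$. The quantity $\sup_{\LD(\cH)\le d}\Reg_T(\cH)$ is always at most $\sqrt{\beta dT}$, and equals $(1-o(1))\sqrt{\beta dT}$ as $d\to\infty$ and $T/d\to\infty$.
\end{theorem}

We do not determine the value of $\beta$.

\paragraph{Additional Related Work.}
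In the language of Banach spaces, $\QL(\cH)$ is a martingale cotype~$2$ constant of $\conv(\cH)$ in the supremum norm. Building a strongly convex function from such a constant is an idea of Pisier~\cite{Pis75}, which was brought to online learning in~\cite{SST11}. Our upper bound on the regret is this argument, carried out without losing constants. The new parts are the matching lower bounds and both halves of Theorem~\ref{thm:clt}.

The use of regret guarantees to prove martingale inequalities is developed in~\cite{RS17}, and the maximal variation of a bounded martingale was studied in~\cite{MZ77}. For \emph{finite} classes, the limit $\gamma$ is known to exist and is described by a nonlinear heat equation~\cite{Rok17,DK20}. For the experts problem, explicit solutions have recently reached five experts~\cite{CD26}. We know of no earlier limit theorem covering all Littlestone classes, and of no rate that is independent of the size of the class.

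\section{Technical Overview}\label{sec:overview}

\subsection{From Trees to Adversaries}
The adversary of~\cite{FHMM23} follows a random branch and presents each instance once. Ours repeats $x_v$ with random labels until one label leads by about $\lambda\Delta_v$, and then follows that label. The node takes about $\lambda^2\Delta_v^2$ rounds and yields regret about $\lambda\Delta_v^2$. The total regret is therefore about $\sqrt{V_\cT\,\E\tau}$, where $\tau$ is the length of the game. This proves the lower bound in Theorem~\ref{thm:exact}.

For a fixed horizon, the difficulty is that $\tau$ is random. We show that the freedom to stop is worth little. Round $\tau$ up to a fine grid, and compare with the optimal learner for the rounded horizon. The rounded value carries $O(\ln d)$ bits of information, so choosing this learner in hindsight gains only $O(\sqrt{\E\tau\ln d})$. The main term has order $\sqrt{d\,\E\tau}$.

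\subsection{Shortening an Adversary}
A nearly optimal tree may be arbitrarily deep. To obtain a uniform rate, we compress a very long game into one whose length depends only on $d$ and the accuracy. Keeping a random subset of the instances preserves their geometry. Keeping their labels, however, retains only a tiny part of the random fluctuation that creates the regret.

We therefore build the two games together, using Gaussian labels. The short game draws fresh labels and deposits them in a Gaussian vector, which we call the \emph{reservoir}. The long game withdraws its labels from the reservoir. Each game sees exactly the right distribution. Since deposits and withdrawals have nearly equal covariance, the reservoir stays small, and the two games end in nearly the same position. The reservoir has one coordinate for each expert in an approximate cover of $\cH$, which explains the exponential dependence on $d$.

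\subsection{Slow Convergence}
The class in the second part of Theorem~\ref{thm:clt} is played in two stages. The first stage has exponentially many instances. Each of its possible outcomes has its own second stage, available only to hypotheses that did well under that outcome. A long game collects regret from both stages. In a short game, the hypotheses attached to any outcome look like a random sample, and the two gains cannot be combined.

\section{Background and Basic Definitions}\label{sec:prelim}

\paragraph{Online Learning.}
A class is a non-empty set $\cH\subseteq\{0,1\}^\cX$, where $\cX\neq\emptyset$. In round $t$ the learner receives $x_t\in\cX$, predicts $p_t\in[0,1]$, receives $y_t\in\{0,1\}$ and loses $|y_t-p_t|$. This is the probability of a mistake when it guesses $1$ with probability $p_t$. We encode labels as signs $\xi_t=2y_t-1$. The loss is then $\frac12-\xi_t(p_t-\frac12)$, and the \emph{regret} on a sequence is
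\[
 \sup_{h\in\cH}\sum_t\xi_t\bigl(h(x_t)-p_t\bigr).
\]
We write $\Reg_T(\cH)$ for the minimax regret on sequences of length at most $T$. We write $\M^\star(\cH,k)$ for the minimax total loss on finite sequences on which some $h\in\cH$ errs at most $k$ times.

The definitions of $\Reg_T$ and $\QL$ also apply to $\cH\subseteq[0,1]^\cX$. Everything in Sections~\ref{sec:prelim}--\ref{sec:lower} that does not mention $\LD$ holds for such classes.

\paragraph{Littlestone Dimension.}
A tree is \emph{shattered} if each of its branches is consistent with some $h\in\cH$, and $\LD(\cH)$ is the largest depth of a complete shattered tree. For $V\subseteq\cH$, the prediction $\SOA_V(x)$ is a label $y$ maximizing $\LD(\{h\in V:h(x)=y\})$, where $\LD(\emptyset)=-1$. If $V\neq\emptyset$ and $\LD(V)<\infty$, restricting $V$ to the opposite label lowers its dimension~\cite{Lit88}. We use the bound $\Reg_T(\cH)=O(\sqrt{\LD(\cH)T})$ of~\cite{ABDMNY21}.

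\paragraph{Random Adversaries.}
A \emph{sign adversary} of length $T$ is a random tuple $(x_1,\xi_1,\dots,x_T,\xi_T,h)$ in which each $\xi_t$ is a uniform sign, independent of the entries preceding it. The instances and the hypothesis $h\in\cH$ take finitely many values. The \emph{value} of the adversary is $\E\sum_t\xi_th(x_t)$. A \emph{Gaussian adversary} is defined in the same way, with standard normal $\xi_t$. Appending rounds that are independent of $h$ does not change the value.

Swapping the children of a node changes no advantage. We therefore assume that marked trees satisfy $h_{v1}(x_v)\ge h_{v0}(x_v)$. If $\sigma_v\in\{\pm1\}$ is the turn at $v$ and $h$ is the final hypothesis, then
\begin{equation}\label{eq:adv}
 \E[\sigma_vh(x_v)\mid\text{the branch visits }v]=\Delta_v .
\end{equation}

The following lemma restates the known equality between regret and sequential Rademacher complexity~\cite{RST15}.

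\begin{lemma}\label{lem:rad}
$\Reg_T(\cH)$ is the supremum of $\E\sum_v\Delta_v$ over complete marked trees of depth $T$. It is also the supremum of the values of sign adversaries of length $T$. Some learner attains it.
\end{lemma}
\begin{proof}
By~\eqref{eq:adv}, a tree defines a sign adversary of value $\E\sum_v\Delta_v$. Every learner has $\E\,\xi_tp_t=0$ against a sign adversary, so every value is at most $\Reg_T(\cH)$.

Conversely, for finitely supported $z\in\mathbb Z^\cX$ define
\[
 U_0(z)=\sup_h\sum_xz_x\bigl(h(x)-\tfrac12\bigr),\qquad
 U_{s+1}(z)=\sup_x\frac{U_s(z+\mathbf 1_x)+U_s(z-\mathbf 1_x)}2 .
\]
Unrolling the recursion shows that $U_T(0)$ is at most the supremum over trees. By convexity, $U_s\ge U_0$. In round $t$, let $z=\sum_{i<t}\xi_i\mathbf 1_{x_i}$ and $s=T-t$, and predict
\[
 p_t=\tfrac12+\tfrac12\bigl(U_s(z+\mathbf 1_{x_t})-U_s(z-\mathbf 1_{x_t})\bigr).
\]
This lies in $[0,1]$, because $U_s$ is $\frac12$-Lipschitz in each coordinate. For both labels,
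$U_s(z+\xi_t\mathbf 1_{x_t})-\xi_t(p_t-\frac12)\le U_{s+1}(z)$.
Summing over the rounds bounds the regret by $U_T(0)$.
\end{proof}

We also need a standard bound on the gain from choosing a martingale in hindsight.

\begin{lemma}[Selection]\label{lem:select}
Let each $\xi_t$ be a uniform sign or a standard normal, independent of the past in some filtration. Let $(a^j_t)_t$, for $j=1,2,\dots$, be predictable $[-1,1]$-valued sequences that vanish after an integrable stopping time. For every probability vector $\pi$ and every random index $\zeta$,
\[
 \Bigl|\E\sum_t\xi_ta_t^\zeta\Bigr|\le\sqrt{2\,\E\ln(1/\pi_\zeta)\cdot\E\sum_t(a_t^\zeta)^2}.
\]
\end{lemma}
\begin{proof}
For real $\theta$ let $X_j=\exp\bigl(\theta\sum_t\xi_ta^j_t-\frac{\theta^2}2\sum_t(a^j_t)^2\bigr)$. This is the final value of a non-negative supermartingale starting at $1$. Hence $\E\,\pi_\zeta X_\zeta\le\sum_j\pi_j\E X_j\le1$, and Jensen's inequality gives $\E\ln X_\zeta\le\E\ln(1/\pi_\zeta)$. Now optimize over $\theta$.
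\end{proof}

\section{An Optimal Learning Rule}\label{sec:upper}

In this section $Q=\QL(\cH)$ is finite and $K=\conv(\cH)$. Note that $\QL(K)=Q$. Indeed, a leaf marked by $f\in K$ can be replaced by a subtree marked by $\cH$ whose mean is arbitrarily close to $f$. This adds non-negative terms to $V_\cT$ and changes the other terms arbitrarily little.

For $f\in K$, let $\Psi(f)\in[0,Q]$ be the supremum of $V_\cT$ over trees marked by $K$ whose mean at the root is $f$.

\begin{lemma}\label{lem:concave}
For all $f,g\in K$ and $s\in[0,1]$,
\[
 \Psi\bigl((1-s)f+sg\bigr)\ge(1-s)\Psi(f)+s\Psi(g)+s(1-s)\|f-g\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Join trees with means $f$ and $g$ under a root carrying $x$. The root has advantage $|f(x)-g(x)|/2$, and taking suprema proves the case $s=1/2$. It follows that the function $s\mapsto\Psi((1-s)f+sg)+s^2\|f-g\|_\infty^2$ is midpoint concave on $[0,1]$. It is bounded, hence concave, and this is the claim.
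\end{proof}

The rule in Figure~\ref{fig:qsoa} prefers mixtures of hypotheses that fit the past and have large remaining dimension.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}$\QSOA$\end{center}
\textbf{Input:} A class $\cH$ and a rate $\eta>0$.\\
\textbf{For} $t=1,2,\dots$
\begin{enumerate}
\item Let $F_t(f)=\Psi(f)/\eta+\sum_{i<t}\xi_if(x_i)$ for $f\in K$.
\item Let $f_t$ be the uniform limit of a maximizing sequence for $F_t$.
\item Receive $x_t$, predict $p_t=f_t(x_t)$, and receive $\xi_t$.
\end{enumerate}
\end{tcolorbox}
\caption{Following the leader, regularized by the quadratic Littlestone dimension.}\label{fig:qsoa}
\end{figure}

\begin{lemma}\label{lem:ftrl}
On every sequence of length $T$, the regret of $\QSOA$ is at most $Q/\eta+\eta T/4$. In particular, $\Reg_T(\cH)\le\sqrt{QT}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:concave} with $s=1/2$, maximizing sequences are Cauchy, so $f_t$ exists. Apply the same lemma to $g\in K$ and the members of such a sequence, pass to the limit, and then let $s\to0$. This gives $F_t(g)\le\sup F_t-\|g-f_t\|_\infty^2/\eta$. Hence
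\[
 \sup F_{t+1}\le\sup F_t+\xi_tp_t+\max_{r\ge0}(r-r^2/\eta)=\sup F_t+\xi_tp_t+\eta/4 .
\]
Sum over $t$, using $\sup F_1\le Q/\eta$ and $\sup F_{T+1}\ge\sup_h\sum_t\xi_th(x_t)$.
\end{proof}

\begin{lemma}\label{lem:linear}
For every $\epsilon>0$ we have $A_\epsilon(\cH)\le(1+\epsilon)^2Q/(2\epsilon)$. Consequently, $\M^\star(\cH,k)\le k+\sqrt{2Qk}+2Q$.
\end{lemma}
\begin{proof}
Let $\theta=\epsilon/(2+2\epsilon)$ and run $\QSOA$ with $\eta=4\theta$. When it suggests $p$, predict $(p-\theta)/(1-2\theta)$, clipped to $[0,1]$. Pass the example on to $\QSOA$ only if $|y-p|>\theta$.

We lose nothing on the examples that are not passed on, and at most $(|y-p|-\theta)/(1-2\theta)$ on the others. Suppose that $n$ examples are passed on, and that some hypothesis has loss at most $k$ on the whole sequence. By Lemma~\ref{lem:ftrl}, the sum of $|y-p|$ over these $n$ examples is at most $k+Q/(4\theta)+\theta n$. Our loss is therefore at most
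\[
 \frac{k+Q/(4\theta)}{1-2\theta}=(1+\epsilon)k+\frac{(1+\epsilon)^2Q}{2\epsilon}.
\]
The infimum over $\epsilon$ is $k+Q+\sqrt{Q^2+2Qk}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Existence of the Limit}

\begin{lemma}[Stretching]\label{lem:stretch}
Let $C_S$ be the supremum of the values of sign adversaries of length $S$, or of Gaussian adversaries of length $S$. In both cases, for every $T\ge 1$,
\[
 \liminf_{S\to\infty}C_S/\sqrt S\ge\bigl(1-O(T^{-1/3})\bigr)\Reg_T(\cH)/\sqrt T .
\]
\end{lemma}
\begin{proof}
Take a complete marked tree of depth $T$, and let $\lambda=\bigl\lfloor\sqrt{S/(T+T^{2/3})}\bigr\rfloor$. At a node $v$, present $x_v$ with fresh labels until their sum has absolute value at least $\lambda$, and turn according to its sign. Let $h$ be the hypothesis at the leaf. Truncate or pad the sequence to length $S$.

The $T$ walks have independent durations, with mean $(1+o(1))\lambda^2$ and variance $O(\lambda^4)$. By Chebyshev's inequality, for large $S$ their total exceeds $S$ with probability $P=O(T^{-1/3})$.

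Multiply each walk by its final sign. By symmetry, these normalized walks are independent of the signs, and hence of the branch. Let $w_i$ be the sum of the steps of the $i$'th normalized walk that occur within the first $S$ rounds. Then $w_i\ge-\lambda$ always, and $w_i\ge\lambda$ with probability at least $1-P$. By~\eqref{eq:adv}, the value is at least $(1-2P)\lambda\,\E\sum_v\Delta_v$. Lemma~\ref{lem:rad} completes the proof.
\end{proof}

For sign adversaries $C_S=\Reg_S(\cH)$. Taking the upper limit over $T$ shows that
\[
 \gamma(\cH)=\lim_{T\to\infty}\Reg_T(\cH)/\sqrt T\in[0,\infty]
\]
exists. By Lemma~\ref{lem:ftrl}, $\gamma(\cH)\le\sqrt{\QL(\cH)}$.

\subsection{Proof of the Exact Tradeoff}

Fix a marked tree with $V=V_\cT>0$, and a scale $\lambda>0$. The \emph{ruin adversary} starts at the root. At a node $v$ it presents $x_v$ with uniform signs until their sum reaches $\pm m_v$, where $m_v=\lfloor\lambda\Delta_v\rfloor+1$, and it turns accordingly. It stops after $\tau$ rounds, at a leaf marked $h$.

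The turns are uniform, and the expected time spent at $v$ is $m_v^2$. As $\lambda\to\infty$, Equation~\eqref{eq:adv} gives
\begin{equation}\label{eq:ruin}
 \E\tau=\E\sum_vm_v^2=(V+o(1))\lambda^2,\qquad
 G:=\E\sum_{t\le\tau}\xi_th(x_t)=\E\sum_vm_v\Delta_v=(V+o(1))\lambda .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is Lemma~\ref{lem:linear}. Against the ruin adversary, every learner has expected loss $\E\tau/2$, while $h$ has expected loss $\E\tau/2-G$. Hence $A_\epsilon(\cH)\ge G-\epsilon\,\E\tau/2$. For $\lambda=1/\epsilon$ this is $(V+o(1))/(2\epsilon)$. Take the supremum over trees.
\end{proof}

\subsection{From a Random Horizon to a Fixed Horizon}

\begin{proposition}\label{prop:gap}
If $\gamma=\gamma(\cH)$ is finite then
\[
 \gamma\le\sqrt{\QL(\cH)}\le\gamma+\tfrac12+\sqrt{\tfrac12\bigl(1+\ln(2+\gamma)\bigr)} .
\]
\end{proposition}
\begin{proof}
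Run the ruin adversary. Let $w=1/(1+\gamma)$, $b=\lceil w\,\E\tau\rceil$ and $\zeta=\lceil\tau/b\rceil$. For each $j\ge1$, let $p^j_t$ be the predictions of an optimal learner for horizon $jb$, and set $p_t^j=\frac12$ when $t>\min(\tau,jb)$. Since $\tau\le\zeta b$, on every outcome
\[
 \sum_{t\le\tau}\xi_t\bigl(h(x_t)-\tfrac12\bigr)\le\Reg_{\zeta b}(\cH)+\sum_{t\le\tau}\xi_t\bigl(p^\zeta_t-\tfrac12\bigr).
\]
The left-hand side has expectation $G$. We bound the two terms on the right as $\lambda\to\infty$.

Since $b\to\infty$, we have $\Reg_{jb}(\cH)\le(\gamma+o(1))\sqrt{jb}$ uniformly in $j\ge1$. Also $\zeta b\le\tau+b$. So the first term has expectation at most $(\gamma+o(1))\sqrt{(1+w)\E\tau}$.

For the second term, note that $\E\zeta\le\nu:=1+1/w=2+\gamma$. For the geometric distribution $\pi_j=\frac1\nu(1-\frac1\nu)^{j-1}$,
\[
 \E\ln(1/\pi_\zeta)\le\ln\nu+(\nu-1)\ln\tfrac{\nu}{\nu-1}\le1+\ln\nu .
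\]
By Lemma~\ref{lem:select}, the second term has expectation at most $\sqrt{(1+\ln\nu)\E\tau/2}$.

Dividing by $\sqrt{\E\tau}$ and using~\eqref{eq:ruin}, we obtain $\sqrt V\le\gamma\sqrt{1+w}+\sqrt{(1+\ln\nu)/2}$. Finally, $\gamma\sqrt{1+w}\le\gamma+\frac12$.
\end{proof}

Since $\gamma(\cH)=O(\sqrt{\LD(\cH)})$ by~\cite{ABDMNY21}, we obtain the following.

\begin{corollary}\label{cor:gap}
If $\LD(\cH)=d$, where $1\le d<\infty$, then $d/4\le\QL(\cH)=O(d)$ and $\gamma(\cH)\ge\sqrt{\QL(\cH)}-O(\sqrt{\ln(2d)})$.
\end{corollary}

\section{The Rate of Convergence}\label{sec:rate}

In this section $\LD(\cH)=d$, where $1\le d<\infty$. Fix a power of two $m\ge d$, and put
\[
 \alpha=\frac dm,\qquad N=\binom m{\le d}\le(e/\alpha)^d,\qquad\delta=\sqrt{d\alpha\ln(e/\alpha)} .
\]

\subsection{Lazy Experts}

We first approximate $\cH$ by $N$ experts. This subsection adapts the lazy learners and the chaining argument of~\cite{ABDMNY21}, which build on the experts of~\cite{BPS09}.

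Consider an adversary whose length $S\ge m$ is a power of two. Divide the rounds into $m$ equal consecutive blocks. Choose a uniform round $u_i$ in each block $i$, independently of each other and of the adversary.

For every $I\subseteq[m]$ with $|I|\le d$ we define an expert $e^I$. It holds a set $V$, initially $\cH$, and predicts $e^I(t)=\SOA_V(x_t)$. At the end of each block $i\in I$, it restricts $V$ to the hypotheses that give $x_{u_i}$ the label $1-e^I(u_i)$. Given $u=(u_i)$, the prediction $e^I(t)$ depends only on $x_1,\dots,x_t$.

Let $h$ be the adversary's hypothesis. Build a set $I^\star$ block by block, including $i$ when the current prediction in round $u_i$ differs from $h(x_{u_i})$. Each inclusion keeps $h$ in $V$ and lowers $\LD(V)$, so $|I^\star|\le d$. We call $e_m=e^{I^\star}$ the \emph{tracking expert}.

\begin{lemma}\label{lem:chain}
The tracking expert satisfies
\[
 \E\sum_t|h(x_t)-e_m(t)|\le\alpha S\qquad\text{and}\qquad
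 \Bigl|\E\sum_t\xi_t\bigl(h(x_t)-e_m(t)\bigr)\Bigr|=O(\delta\sqrt S).
\]
\end{lemma}
\begin{proof}
Condition on the instances, on $h$ and on $u_1,\dots,u_{i-1}$. The probability that $i\in I^\star$ is the fraction of block $i$ on which $e_m$ disagrees with $h$. So the expected number of disagreements is $(S/m)\E|I^\star|\le\alpha S$.

For the second claim, construct $e_{2m},e_{4m},\dots,e_S$ using independent samples, and put $e_{2S}(t)=h(x_t)$. Note that $e_{2S}$ is obtained from $e_S$ by flipping its predictions in the rounds of its own set $I^\star$. Reveal all the samples at time zero. For $r=2^im\le S$, the sequence $e_{2r}-e_r$ is then one of at most $(2er/d)^{2d}$ predictable sequences. By the first claim, its expected squared norm is at most $2Sd/r$. Lemma~\ref{lem:select}, with uniform $\pi$, bounds the total by
\[
 \sum_{i\ge0}\sqrt{8d\ln(2^{i+1}e/\alpha)\cdot2^{-i}\alpha S}=O(\delta\sqrt S).\qedhere
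\]
\end{proof}

\subsection{The Reservoir Coupling}

Let $n$ be the smallest power of two that is at least $4N^3/\alpha^3$. In particular $n\ge m$.

\begin{proposition}[Shortening]\label{prop:short}
Let $S\ge n$ be a power of two. If some Gaussian adversary of length $S$ has value $\kappa\sqrt S$, then some Gaussian adversary of length $n$ has value at least $(\kappa-O(\delta))\sqrt n$.
\end{proposition}

\begin{proof}
We call the given adversary \emph{long} and the new one \emph{short}.

\paragraph{Construction.}
Draw the sample $u$ that defines the $N$ lazy experts of the long game. Let $v_t\in\{0,1\}^N$ be the vector of their predictions in round $t$. Divide the long game into $n$ equal consecutive windows, and independently draw a uniform round $r_i$ in each window $i$. Define
\[
 \Sigma_t=\alpha\,\mathrm{Id}+\frac1n\sum_{i:\,r_i\le t}v_{r_i}v_{r_i}^\top-\frac1S\sum_{s\le t}v_sv_s^\top .
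\]
We say that the coupling \emph{fails} at the first $t$ for which $\|\Sigma_t-\alpha\,\mathrm{Id}\|_F>\alpha$. Before failure, $0\preceq\Sigma_t\preceq2\alpha\,\mathrm{Id}$.

Start with an independent reservoir $W_0\sim\mathcal N(0,\alpha\,\mathrm{Id})$. In each round $t=1,\dots,S$, do the following, using fresh randomness for each draw.
\begin{enumerate}
\item Draw $x_t$ from the long adversary's conditional law given $(x_s,\xi_s)_{s<t}$. This determines $v_t$ and $\Sigma_t$.
\item If $t=r_i$, draw an independent standard normal $g_i$, and put $W=W_{t-1}+g_iv_t/\sqrt n$. The $i$'th example of the short adversary is $(x_t,g_i)$. If $t$ is not one of the $r_i$, put $W=W_{t-1}$.
\item If the coupling has not failed, draw $(W_t,\xi_t)$ from $\mathcal N(0,\Sigma_t)\otimes\mathcal N(0,1)$, conditioned on $W_t+\xi_tv_t/\sqrt S=W$. Otherwise draw an independent standard normal $\xi_t$, and put $W_t=W$.
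\end{enumerate}
At the end, draw $h$ from the long adversary's conditional law given $(x_t,\xi_t)_{t\le S}$. Both adversaries use this $h$. Each $g_i$ is independent of everything drawn before it, so the short adversary is indeed a Gaussian adversary.

\paragraph{The long game has the right law.}
Let $\mathcal F_t$ be generated by $u$, $r=(r_i)$ and $(x_s,\xi_s)_{s\le t}$. We claim that until failure, the conditional law of $W_t$ given $\mathcal F_t$ is $\mathcal N(0,\Sigma_t)$.

Assume this for $t-1$, and condition on $\mathcal F_{t-1}$ and $x_t$. These determine whether the coupling fails in round $t$; suppose that it does not. After step~2, the vector $W$ is a centered Gaussian with covariance $\Sigma_t+v_tv_t^\top/S$. This is the law of $W_t+\xi_tv_t/\sqrt S$ under the product measure in step~3. Averaging over $W$, the pair $(W_t,\xi_t)$ therefore has exactly that product law, which proves the claim.

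The same argument shows that $\xi_t$ is standard normal given $\mathcal F_{t-1}$ and $x_t$. After failure this holds by construction. Hence $(x_1,\xi_1,\dots,x_S,\xi_S,h)$ has the law of the long adversary, and is independent of $(u,r)$.

\paragraph{Failure is rare.}
Condition on the long game and on $u$. The increments of $\Sigma_t$ over the $n$ windows are then independent and have mean zero. Each has expected squared Frobenius norm at most $N^2/n^2$. Within a window, $\Sigma_t$ moves by at most $2N/n\le\alpha/2$. By Kolmogorov's maximal inequality,
\[
 \Pr[\text{failure}]\le\frac{N^2/n}{(\alpha/2)^2}\le\frac\alpha N .
\]

\paragraph{The two games end close together.}
Let
\[
 Y=\frac1{\sqrt n}\sum_ig_iv_{r_i},\qquad Z=\frac1{\sqrt S}\sum_t\xi_tv_t .
\]
If there is no failure, then $Y-Z=W_S-W_0$. On this event, given $\mathcal F_S$, the coordinates of $W_S$ are centered Gaussians of variance at most $2\alpha$. Those of $W_0$ have variance $\alpha$. So this event contributes $O(\sqrt{\alpha\ln(2N)})$ to $\E\|Y-Z\|_\infty$. Since $\E\|Y\|_2^2\le N$ and $\E\|Z\|_2^2\le N$, the Cauchy--Schwarz inequality shows that failure contributes at most $2\sqrt\alpha$. Therefore
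\begin{equation}\label{eq:close}
 \E\|Y-Z\|_\infty=O(\delta).
\end{equation}

\paragraph{Comparing the values.}
Let $e=e^{I^\star}$ be the tracking expert of the long game. Lemma~\ref{lem:chain} gives $\E Z_{I^\star}\ge\kappa-O(\delta)$. By~\eqref{eq:close},
\begin{equation}\label{eq:mid}
 \frac1{\sqrt n}\,\E\sum_ig_i\,e(r_i)=\E Y_{I^\star}\ge\kappa-O(\delta).
\end{equation}
Let $e'$ be the tracking expert of the short game, defined with $m$ blocks and a new independent sample. It disagrees with $h$ in at most $\alpha n$ rounds in expectation. The same holds for $i\mapsto e(r_i)$, because $r$ is independent of the long game and of $u$.

Thus $i\mapsto e(r_i)-e'(i)$ has expected squared norm at most $2\alpha n$. It is one of $N^2$ sequences whose $i$'th term is known before $g_i$ is drawn. By Lemma~\ref{lem:select}, replacing $e(r_i)$ by $e'(i)$ in~\eqref{eq:mid} costs $O(\delta)$. By Lemma~\ref{lem:chain}, replacing $e'(i)$ by $h(x_{r_i})$ costs another $O(\delta)$.
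\end{proof}

\subsection{Proofs of the Main Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:clt}, part 1]
Write $\gamma=\gamma(\cH)=O(\sqrt d)$. Lemma~\ref{lem:stretch} and the bound $\Reg_T(\cH)=O(\sqrt{dT})$ give $\Reg_T(\cH)\le\gamma\sqrt T+O(\sqrt d\,T^{1/6})$.

For the lower bound, put $\alpha_0=e\,T^{-1/(13d)}$. If $\alpha_0>1/2$, the claim follows from $\gamma=O(\sqrt d)$. Otherwise choose $m$ so that $\alpha_0\le\alpha\le2\alpha_0$. Then
\[
 n^2/\alpha\le64(e/\alpha)^{6d}\alpha^{-7}\le(e/\alpha)^{13d}\le T .
\]
By Lemma~\ref{lem:stretch}, for all large $S$ there is a Gaussian adversary of length $S$ and value at least $(\gamma-\delta)\sqrt S$. Proposition~\ref{prop:short} gives one of length $n$ and value at least $(\gamma-O(\delta))\sqrt n$.

Let $b=\lfloor T/n\rfloor$. By the central limit theorem in $L_1$~\cite{Ess58}, a sum $X$ of $b$ uniform signs can be coupled with a standard normal $g$ so that $\E|X-\sqrt b\,g|=O(1)$. Simulate each Gaussian round by presenting its instance $b$ times with uniform signs, and then drawing $g$ given their sum. By Lemma~\ref{lem:rad},
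\[
 \Reg_T(\cH)\ge(\gamma-O(\delta))\sqrt{bn}-O(n)\ge(\gamma-O(\delta))\sqrt T ,
\]
where we used $bn\ge T-n$ and $n\le\sqrt{\alpha T}$. Finally, $\delta=O(\sqrt d\,\alpha^{13/30})=O(\sqrt d\,T^{-1/(30d)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The upper bound is Lemma~\ref{lem:ftrl}. The lower bound follows from part~1 of Theorem~\ref{thm:clt} and Corollary~\ref{cor:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
The upper bound is Lemma~\ref{lem:linear}. For the lower bound, let $T=\max\{0,\lfloor2k-4\sqrt{k\ln k}\rfloor\}$. Run a sign adversary of length $T$, and then repeat one instance forever with uniform signs. Let $\ell_t$ be the loss of the best hypothesis after $t$ rounds. End the game at the first time $\tau$ at which $\ell_\tau=k$. Then $\E\tau<\infty$, and every learner has expected loss $\E\tau/2$.

The process $X_t=t/2-\ell_t$ is a supremum of martingales, hence a submartingale, and its increments are $\pm\frac12$. Therefore
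\[
 \E\tau/2-k=\E X_\tau\ge\E X_{\min(\tau,T)}\ge\E X_T-\tfrac T2\Pr[\tau<T].
\]
If $\tau<T$, then any fixed hypothesis errs at least $k$ times in the first $T$ rounds. By Hoeffding's inequality this has probability at most $k^{-4}$. Also, $\E X_T$ is at least the value of the adversary. Thus $\M^\star(\cH,k)\ge k+\Reg_T(\cH)-1$, and Theorem~\ref{thm:regret} completes the proof.
\end{proof}

\section{A Slowly Converging Class}\label{sec:slow}

We prove part~2 of Theorem~\ref{thm:clt}. Let $p\le1/4$ be a sufficiently small positive constant. Let $N$ be a large power of two, and put
\[
 a=\ln N,\qquad m=\lceil N^p\rceil,\qquad T_0=\lfloor m^{1/3}\rfloor,\qquad r=\lceil3a/\ln(1/p)\rceil .
\]
The class $\cU_N$ of $N$ experts has an instance for every $B\subseteq[N]$, and its $j$'th hypothesis is $B\mapsto1[j\in B]$. By~\cite{CFHHSW97}, $\gamma(\cU_N)^2=(\frac12-o(1))a$. Hence $\QL(\cU_N)\ge(\frac12-o(1))a$.

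\subsection{The Construction}

Let $\mu$ be the distribution on $\{0,1\}^m$ with independent coordinates of mean $p$. Draw $\omega_{j,l}\sim\mu$ independently for $j,l\in[N]$, and let $\Omega$ be the set of these vectors. Independently for every $s\in\{\pm1\}^m$ and $j\in[N]$, choose $\omega^s_j$ among $\omega_{j,1},\dots,\omega_{j,N}$, with probability proportional to $\exp(\langle s,\omega_{j,l}\rangle/T_0)$.

The domain consists of $[m]$ and of the \emph{tagged} instances $(s,B)$, where $B\subseteq[N]$. The class $\cH$ consists of the hypotheses
\[
 h_{s,j}(x)=\omega_j^s(x)\quad(x\in[m]),\qquad h_{s,j}(s',B)=1[s'=s\text{ and }j\in B].
\]
We regard vectors in $\{0,1\}^m$ as functions that vanish on the tagged instances.

\begin{lemma}\label{lem:random}
For large $N$, some outcome of the construction has the following properties.
\begin{enumerate}
\item[(a)] $\LD(\Omega)\le2r$.
\item[(b)] For all $s$, all $1\le T\le T_0$ and all $z\in\mathbb Z^m$ with $\|z\|_1\le T$, putting $\eta=\sqrt{8a/T}$,
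\[
 \sum_je^{\eta\langle z,\omega_j^s\rangle}\le6N\,\E_{f\sim\mu}e^{\eta\langle z,f\rangle}+m\max_{\omega\in\Omega}e^{\eta\langle z,\omega\rangle}.
\]
\item[(c)] The average of $\langle s,\omega^s_j\rangle$ over all $s$ and $j$ is at least $\sqrt{pma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The probability that some $r$ of the vectors are all $1$ on some $r$ coordinates is at most $m^rN^{2r}p^{r^2}\le(m/N)^r\le m^{-2}$. If this does not happen, a learner can predict $0$ on new coordinates until it has erred $r$ times, and then run Halving on fewer than $r$ vectors.

(b) Fix $s,T,z$. The variables $X_j=e^{\eta\langle z,\omega^s_j\rangle}$ are independent. Resampling $\omega_{j,l}$ on the support of $z$ changes its probability of being chosen by a factor of at most $e$. The new probability has mean $1/N$, and is independent of the old value of $\langle z,\omega_{j,l}\rangle$. Summing over $l$ gives $\E X_j\le e\,\E_{f\sim\mu}e^{\eta\langle z,f\rangle}$.

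For a fixed $u>0$ let $Y_j=\min(X_j/u,1)$. Since $\E e^{Y_j}\le e^{2\E Y_j}$, Markov's inequality shows that
\[
 \sum_jY_j\le2\sum_j\E Y_j+m
\]
except with probability $e^{-m}$. Take a union bound over $s,T,z$ and the values $u=e^{\eta i}$, for integers $|i|\le T$. There are $2^me^{o(m)}$ cases, so the total failure probability is at most $m^{-2}$. The choice $u=\max_jX_j$ gives~(b).

(c) Given the vectors, the expectation of $\langle s,\omega_j^s\rangle$ is at least $\max_l\langle s,\omega_{j,l}\rangle-T_0a$, because the choice has entropy at most $a$. For fixed $s$, these $N$ inner products are independent, with mean $p\sum_is_i$ and variance $p(1-p)m$. Since $a=O(\ln m)$, Cram\'er's moderate deviation theorem shows that their expected maximum exceeds the mean by $(1+o(1))\sqrt{2p(1-p)ma}$, uniformly in $s$. Hence the average in~(c) has expectation at least $1.1\sqrt{pma}$. Its absolute value is at most $m$, so outcomes violating (a) or (b) contribute $o(1)$ to this expectation.
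\end{proof}

Fix such an outcome. By (a) and Corollary~\ref{cor:gap}, we can choose $p$ so that $\QL(\Omega)\le a/4$. Then
\begin{equation}\label{eq:base}
 m\,e^{2\QL(\Omega)}\le N .
\end{equation}
The class $\cH$ contains a copy of $\cU_N$, and a single positive tagged example leaves at most $N$ hypotheses. Hence $\log_2N\le\LD(\cH)\le2r+1+\log_2N$. In particular, $T_0=2^{\Omega(\LD(\cH))}$.

\subsection{Long Games and Short Games}

\begin{lemma}\label{lem:long}
$\gamma(\cH)\ge(1-o(1))\sqrt{(1+2p)a/2}$.
\end{lemma}
\begin{proof}
Take a nearly optimal marked tree for $\cU_N$. Add $\log_2N$ levels on top that choose a cyclic shift of $[N]$, so that the final expert $j$ is uniform.

Now build a tree for $\cH$. Its first $m$ levels carry the instances $1,\dots,m$. Below the path $s$, attach the tree for $\cU_N$, replacing $B$ by $(s,B)$ and $j$ by $h_{s,j}$. By~(c), the advantages on the first $m$ levels have expected sum at least $\sqrt{pma}$. By the Cauchy--Schwarz inequality, their squares have expected sum at least $pa$. Hence $\QL(\cH)\ge pa+(\frac12-o(1))a$, and Corollary~\ref{cor:gap} applies.
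\end{proof}

\begin{lemma}\label{lem:shortgame}
For large $N$ and all $1\le T\le T_0$, we have $\Reg_T(\cH)\le(1+p/2)\sqrt{aT/2}$.
\end{lemma}
\begin{proof}
Fix a sign adversary of length $T$. Let $\eta=\sqrt{8a/T}$, and for a function $f$ put
\[
 P_t(f)=\exp\Bigl(\eta\sum_{i\le t}\xi_i\bigl(f(x_i)-\tfrac12\bigr)-\frac{\eta^2t}8\Bigr).
\]
For every fixed $f$ this is a supermartingale starting at $1$. We define three auxiliary quantities.

First, let $D_t=\E_{f\sim\mu}P_t(f)$, so that $\E D_t\le1$.

Second, if $t<T$ and $x_{t+1}$ has tag $s$, let $\Lambda_t=\sum_jP_T(h_{s,j})/\sum_jP_t(h_{s,j})$. Otherwise let $\Lambda_t=1$. The tag is known before $\xi_{t+1}$ is drawn, so $\E\Lambda_t\le1$.

Third, run $\QSOA$ for $\Omega$ with rate $\eta/2$. Let $q_i$ be its predictions, and let $X=\max_t|\sum_{i\le t}\xi_i(q_i-\frac12)|$. Doob's inequality gives $\E X\le\sqrt T$. Lemma~\ref{lem:ftrl} gives $\max_{\omega\in\Omega}P_t(\omega)\le e^{2\QL(\Omega)+\eta X}$ for all $t$.

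Suppose that the adversary's hypothesis $h$ is one of the $h_{s,j}$. Let $t$ be the number of rounds before the first instance with tag $s$, and let $t=T$ if there is none. During these rounds, every $h_{s,j}$ agrees with $\omega^s_j$. Apply~(b), with $z_x$ equal to the sum of the labels given to $x$ in these rounds. Together with~\eqref{eq:base}, this yields
\[
 P_T(h)\le\Lambda_t\sum_jP_t(\omega_j^s)\le\Lambda_t\bigl(6ND_t+Ne^{\eta X}\bigr)
 \le Ne^{\eta X}\Bigl(\sum_{i=0}^T\Lambda_i\Bigr)\Bigl(1+6\sum_{i=0}^TD_i\Bigr).
\]
Take logarithms and expectations, and recall that $\eta^2T/8=a$. By Jensen's inequality, the value $G$ of the adversary satisfies
\[
 \eta G\le2a+\sqrt{8a}+2\ln(7T+7)\le(2+p)a .
\]
The last step uses $2\ln T_0\le\frac23pa+o(1)$. Divide by $\eta$ and apply Lemma~\ref{lem:rad}.
\end{proof}

Since $1+p/2<\sqrt{1+2p}$, Lemmas~\ref{lem:long} and~\ref{lem:shortgame} prove part~2 of Theorem~\ref{thm:clt}.

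\section{Examples and Variations}\label{sec:apps}

\subsection{Computing the Dimension}

For classes on disjoint domains, $\cH_1\times\cH_2$ consists of the functions on the union whose restrictions lie in $\cH_1$ and $\cH_2$.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item $\QL(\cH_1\times\cH_2)=\QL(\cH_1)+\QL(\cH_2)$.
\item The class of all functions on $d$ points has $\QL=d/4$.
\item Every finite class has $\QL(\cH)\le\frac12\ln|\cH|$.
\item Both $\cU_n$ and the class of $n$ thresholds have $\QL=(\frac12-o(1))\ln n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) For the upper bound, split $V_\cT$ according to the domain containing $x_v$. For the lower bound, attach a tree for $\cH_2$ to every leaf of a tree for $\cH_1$.

(2) On a single point, $V_\cT$ is the variance of the final label, whose maximum is $1/4$. Now apply~(1).

(3) Given that the branch visits $v$, Pinsker's inequality shows that the turn at $v$ carries at least $2\Delta_v^2$ nats of information about the final hypothesis. By the chain rule, the total is at most $\ln|\cH|$.

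(4) The lower bound for $\cU_n$ was noted in Section~\ref{sec:slow}. For thresholds we use Horstein's feedback scheme~\cite{Hor63}. Let $\theta$ be uniform in $(0,1]$, and let $h(i)=1[\theta>i/n]$ for $0\le i\le n$. Fix $\epsilon>0$, and then a sufficiently small $\delta>0$.

At each node, let $\mu$ be the median of $\theta$ given the turns so far. Turn right with probability $\frac12+\delta$ if $\theta>\mu$, and with probability $\frac12-\delta$ otherwise. Averaged over $\theta$, the turns are uniform. The node carries the instance $\lfloor n\mu\rfloor$. Stop at depth $\lfloor(1-\epsilon)\ln n/(2\delta^2)\rfloor$, and mark each leaf by the conditional mean of $h$. This is allowed because $\QL(\conv\cH)=\QL(\cH)$. Then $\Delta_v\ge\delta(1-2\kappa_v)$, where $\kappa_v$ is the largest conditional probability of an interval of length $1/n$.

The logarithm of the conditional density at $\theta$ is a sum of i.i.d.\ terms, one per level, with mean $2\delta^2+O(\delta^4)$. Hence this density is at most $n^{1-\epsilon/2}$ with probability $1-o(1)$, uniformly over the levels. So $\E\kappa_v=o(1)$ on every level, and $V_\cT\ge(1-\epsilon-o(1))\frac12\ln n$.
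\end{proof}

\subsection{Online Linear Optimization}

\begin{proof}[Proof of Theorem~\ref{thm:olo}]
Let $\cH$ consist of the functions $h_w(z)=(1+z(w))/2$ on the domain $Z$, for $w\in K$. An optimization algorithm gives a learner for $\cH$: on the instance $z$, predict $h_{w_t}(z)$, and then feed the algorithm the loss $-\xi_tz$. Hence $\Reg_T(K,Z)\ge2\Reg_T(\cH)$. In particular $\gamma(\cH)\le\sqrt{\rho/2}$, and $\QL(\cH)$ is finite by Proposition~\ref{prop:gap}.

We have $\|h_w-h_{w'}\|_\infty=\|w-w'\|/2$. By Lemma~\ref{lem:concave}, the function $w\mapsto-2\Psi(h_w)$ is $1$-strongly convex, so $\rho\le2\QL(\cH)$. Proposition~\ref{prop:gap} now gives $2\gamma(\cH)\ge\sqrt{2\rho}-O(\sqrt{\ln(2+\rho)})$.
\end{proof}

\subsection{The Hardest Classes}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Corollary~\ref{cor:gap} gives $\beta<\infty$, and Lemma~\ref{lem:ftrl} gives the upper bound.

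For the lower bound, fix a small $\epsilon>0$, a class of Littlestone dimension $d_0$, and a marked tree for it with $V\ge(\beta-\epsilon)d_0$. Constants in this paragraph may depend on these choices. The product of $n=\lfloor d/d_0\rfloor$ copies of the class has Littlestone dimension at most $d$. Run the ruin adversary on each copy in turn, at the scale $\lambda$ given by $n\lambda^2V=(1-\epsilon)T$. Both $n$ and $\lambda$ tend to infinity. Each run has duration of variance $O(\lambda^4)$, so the total exceeds $T$ with probability $O(1/n)$. Every partial sum of $\sum_t\xi_th(x_t)$ is $O(n\lambda)$ in absolute value. Truncating at $T$ rounds therefore changes the value by $O(\lambda)$. By~\eqref{eq:ruin}, the value is
\[
 (1+o(1))n\lambda V\ge(1-o(1))\sqrt{(1-\epsilon)(\beta-\epsilon)dT}.
\]

It remains to show that $\beta>1$. Take hypotheses $h_{i,j}$ for $i,j\in\mathbb N$, and one more hypothesis $h_\ast$. The instance $x_i$ is positive exactly for $h_{i,1},h_{i,2},\dots$. The instance $x_{i,j}$ is positive only for $h_{i,j}$. The instance $x'_{i,j}$ is positive only for $h_{i,j}$ and $h_\ast$. Any positive example leaves a class of Littlestone dimension at most $1$, so $\LD\le2$.

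Let $\lambda$ be a multiple of $3$. For $i=1,2,\dots$, present $x_i$ with uniform signs until their sum reaches $-1$ or $\lambda$, and stop at the first $i$ that reaches $\lambda$. For this $i$, do the same with $x_{i,1},x_{i,2},\dots$, stopping at some $j$. The expected length is $\E\tau=2\lambda(\lambda+1)$, and the signs on the positive instances of $h_{i,j}$ sum to $2\lambda$.

We modify the second stage. A \emph{stretch} begins when the current sum reaches $\lambda/3$, and ends when it reaches $0$ or $2\lambda/3$. During the first nine stretches, present the primed version of the current instance. This changes neither $\tau$ nor the sum of $h_{i,j}$. With probability at least $4^{-9}$ there are nine stretches and all of them end at $2\lambda/3$. In that case the sum of $h_\ast$ is $3\lambda$.

So every learner has expected regret at least $(2+4^{-9})\lambda$. By Lemma~\ref{lem:ftrl}, some learner has expected regret at most $\sqrt{\QL\cdot\E\tau}$. Letting $\lambda\to\infty$ gives $\QL>2$.
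\end{proof}

\section{Open Questions}\label{sec:open}

\paragraph{The worst-case constant.}
What is $\beta$? By Theorem~\ref{thm:worst}, this extremal question about marked trees is equivalent to finding the sharp constant in the bound $\Theta(\sqrt{dT})$.

\paragraph{The value of stopping.}
Proposition~\ref{prop:gap} bounds $\sqrt{\QL(\cH)}-\gamma(\cH)$ by $O(\sqrt{\ln(2d)})$. Is this difference bounded by an absolute constant?

\paragraph{Fast convergence.}
Which classes reach their leading constant after $\mathrm{poly}(d)$ rounds? Experts do, and so do powers of a fixed class. The class of Section~\ref{sec:slow} does not.

\paragraph{Efficient implementation.}
$\QSOA$ uses the function $\Psi$, which we do not know how to compute efficiently. Which natural classes have an explicit regularizer that satisfies Lemma~\ref{lem:concave} and has range $(1+o(1))\QL(\cH)$?

\end{document}
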